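# Proven Linear Speed-Up of Particle Methods in Fixed Domains of Arbitrary Shape on Mesh-Connected Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the shape of a fixed simulation domain costs at most a constant factor when a particle method runs on a computer with nearest-neighbor links only. We treat the methods whose scaling Pahlke and Sbalzarini analyzed in evenly filled boxes: order-independent pull interactions within a cutoff, motion by at most the cutoff per step, no global operations, and boundedly many particles per cell. Let the particles stay in any fixed set of $N$ cells of the $d$-dimensional lattice. On every $d$-dimensional mesh of $P\le N$ processors, a schedule fixed in advance reproduces $T$ sequential steps in $O(T+N^{1/d})$ rounds. In each round, a processor does $O(N/P)$ work and sends each neighbor one message of size $O((N/P)^{1-1/d})$. These are the costs per step of a full cube. In particular, a mesh of $N$ processors emulates every $N$-vertex subgraph of the infinite grid of the same dimension with constant slowdown, for $T\ge N^{1/d}$. The constants are large, and we do not count the cost of finding and storing the schedule. For methods that create no particles, we also give an online scheme that needs no prescribed domain. Over long runs, it has linear speed-up with one more mesh dimension and loses at most a factor $O(\log^2P)$ without it.

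**Keywords:** particle methods, distributed memory, complex geometries, load balancing, network emulation, scalability

## 1 Introduction

Particle methods are often chosen for problems with complicated geometry, such as flow in porous rock, transport in blood vessels, or diffusion in organelles. Such a domain may fill only a tiny part of its bounding box. The computer, in contrast, is compact. If its wires are to stay short as it grows, it is a two- or three-dimensional mesh of processors.

Pahlke and Sbalzarini [1] proved that a cell-list scheme for distributed memory agrees with the sequential semantics of a large class of particle methods. They also derived linear scaling. That analysis takes the domain to be a box, the particles to be evenly distributed, and the network to be fully connected. The network topology is named there as future work. Whether linear scaling survives for a general domain on a nearest-neighbor network was left open.

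The usual tools do not decide this. Geometric separators [3] produce balanced parts with small interfaces, but do not place adjacent parts on nearby processors. In the plane, the divide-and-conquer layout for graphs with $O(\sqrt N)$ separators gives only area $O(N\log^2N)$ [4]. Rectangular grids can be folded into squares at constant cost [5], but general sets meet an obstruction. Dymond, Kaluža, and Kopecká [6] showed that bijections from $n^d$-point subsets of $\mathbb Z^d$ onto $\{1,\dots,n\}^d$ can require arbitrarily large Lipschitz constants.

Here, we show that every fixed domain can nevertheless be simulated with constant overhead, down to one cell per processor. This holds for the methods of [1] with bounded cell occupancy and a schedule prepared in advance (Theorems 1 and 2). The domain need not be smooth or connected, and the particles may move within it. To our knowledge, this is new even for stencil computations in the plane. Theorem 3 gives weaker bounds when no domain is prescribed.

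The scheme uses nested ghost layers that are computed redundantly. This idea comes from the emulation of a mesh by a butterfly, due to Koch et al. [7], and by a faulty mesh, due to Cole, Maggs, and Sitaraman [8]. These are the closest earlier results. A butterfly can rearrange its data in far less time than a signal needs to cross the emulated mesh, so the overheads of the different length scales are summable. Our host has no such advantage. A direct recursion pays a comparable overhead on each of about $\log N$ scales.

We therefore cut the domain only near places where its density changes appreciably. All scales in between are handled by one map that is nearly a similarity. Processors are allotted by a strictly concave function of the density, so each change of density releases some of them. The released processors are passed on as a reserve, whose growth limits the total overhead along every branch of the recursion.

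The map solves a prescribed Jacobian inequality. The corresponding equation need not have a bi-Lipschitz solution [9, 10], whereas Fischer and Kneuss [11] solved the inequality in the plane. We prove the perturbative version that we need, combining positivity with a weak-type estimate in the manner of De Philippis and Rindler [12]. A related one-sided divergence estimate appears in [13], and we claim no priority for this tool.

## 2 Background

### 2.1 Terminology and Notation

The dimension $d\ge2$ is fixed. Distances are taken in the maximum norm unless stated otherwise. **Cubes** are axis-parallel and half-open, with real side lengths. We write $|Q|$ for volume, $\#X$ for cardinality, and $3Q$ for the concentric cube of three times the side. The **dyadic subcubes** of a cube arise by repeatedly halving all sides. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the dimensions and on the bounds in (A5) below.

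**Definition 1.** Let each **cell** of a set $X\subset\mathbb Z^d$ carry a **record**. A **local rule** on $X$ computes the next record of each cell from the records of the cells of $X$ within distance $1$. It may depend on the cell. Its **restriction** to $Y\subset X$ supplies a blank record for each missing argument.

We use the following fact, which is immediate by induction on $t$.

**(L)** If $Y$ contains all cells of $X$ within distance $t$ of $x$, then the rule and its restriction to $Y$ give the same records at $x$ for $t$ steps.

### 2.2 Particle Methods as Local Rules

In the definition of Bamme and Sbalzarini [2], a state consists of a global variable $g$ and a tuple of particles. In one step, each particle interacts with its neighbors, an evolve function replaces it by zero or more particles, and $g$ is updated. Steps are repeated until a stopping condition on $g$ holds.

Let $r_c$ be the cutoff radius. We divide space into cells of side $2r_c$, indexed by $\mathbb Z^d$. We adopt the following conditions from [1], the last one from its complexity analysis.

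- **(A1)** The neighbors of a particle are the particles within Euclidean distance $r_c$ that satisfy a condition on the pair and on $g$. Interactions do not alter neighborhoods.
- **(A2)** An interaction changes only its first particle. The change is independent of earlier interactions of the second particle. Two interactions of the same first particle commute.
- **(A3)** Evolving a particle does not change $g$.
- **(A4)** The particles that replace a particle in a step lie within $r_c$ of its previous position.
- **(A5)** No cell ever holds more than $n_{\max}$ particles. Particles and $g$ have constant size, and the functions of the method take constant time per particle or pair.

Under (A1)–(A3), a step can be computed for each particle separately from the old states of its neighbors, taken in any order [1, Lemma 2 and Section 3.2]. By (A4), the new content of a cell therefore depends only on $g$ and the old particles within $2r_c$ of it.

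Let the record of a cell consist of its multiset of particles and a copy of $g$. If the particles stay in the cells of $\Omega\subset\mathbb Z^d$, the method is thus a local rule on $\Omega$. We let this rule return a blank if an argument is blank. Otherwise, it leaves the record unchanged once the stopping condition holds.

### 2.3 Mesh-Connected Computers

A **mesh** has one processor at each lattice point of a cube, linked to its at most $2d$ nearest neighbors. We first design the scheme for a virtual mesh whose processors store $O(1)$ records. In one **tick**, such a processor can evaluate a local rule once and exchange one record with each neighbor.

A **schedule** fixes these actions in advance. As usual for network emulations [7], we count the time to execute it and the records stored, but not the resources needed to find or store the schedule itself.

We use two classical results.

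**(R) Routing** [14]. Consider a box of processors with sides at most $\ell$, each of which sends and receives $O(1)$ records. The records can be delivered within the box in $O(\ell)$ ticks and with $O(1)$ storage per processor.

**(P) Packing** [15]. Cubes with sides at most $x<y$ and total volume at most $(y-x)^d$ can be placed disjointly in a cube of side $y$.

## 3 Distributed Pull Particle Methods in Domains of Arbitrary Shape

The scheme is recursive. It allots processors according to the function

$$\Phi(x):=3x-x^{1+\gamma},\qquad \gamma:=\frac1{40d(d+3)}.$$

**Definition 2.** A **job** $J=(X,U,H)$ consists of a cube $U$ of side $s\ge1$, a nonempty set $X\subset U\cap\mathbb Z^d$, and a cube $H$ of side $\rho$, called the **host**, such that

$$|H|=|U|\big(\Phi(\delta)+\beta\big),\qquad \delta:=\frac{\#X}{|U|},\qquad 0\le\beta\le1. \tag{1}$$

We call $\beta$ the **reserve**. The job runs a local rule on $X$, using the processors at the lattice points of $H$.

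Since $\delta\le2^d$, we have $\delta\le\Phi(\delta)\le3\delta$. Hence $\#X\le\rho^d$ and $1\le\rho\le4s$. The host has at least $(\rho/2)^d$ processors. A job is **at rest** when its records are stored in a fixed arrangement with at most $2^d$ per processor. Disjoint hosts share no processors, so their sides never need to be rounded. Put

$$u:=s/\rho,\qquad a:=u^{-d}=\Phi(\delta)+\beta\ge\delta.$$

A job is **terminal** if $u\le u_0$, where $u_0$ is a large constant depending only on $d$. A terminal job maps $U$ affinely onto its box of processors and rounds. Each processor then receives $O(1)$ cells, and adjacent cells are $O(1)$ links apart. With (R) for the initial and final rearrangements, $t$ steps take at most $\kappa_0(t+2\sqrt{\rho s})$ ticks, for a constant $\kappa_0=\kappa_0(d,u_0)\ge1$.

For a nonterminal job, set

$$\varepsilon:=a^\gamma,\qquad \theta:=\varepsilon^2,\qquad \zeta:=\varepsilon^{4d+12}=u^{-1/10}.$$

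The constants $C,c,C_1,C_2$ in the estimates for nonterminal jobs do not depend on $u_0$. We choose $u_0$ so large that $\varepsilon$ is small enough for all these estimates.

**Leaves.** A dyadic subcube $Q$ of $U$ is **regular** if

$$X\cap Q\ne\emptyset\qquad\text{and}\qquad\left|\frac{\#(X\cap Q)}{|Q|}-\delta\right|\le\theta a.$$

A regular cube has density at most $2a$. Let $K$ be the power of two in $[1/\theta,2/\theta)$. We grow a tree from $U$, one generation at a time. A cube $Q$ of side $h$ in the tree is split into its $2^d$ dyadic subcubes of side $h/2$ if and only if

1. all dyadic subcubes of $Q$ of side $h/K$ are regular, and
2. all dyadic subcubes of $U$ of side $2h$ within distance $20h$ of $Q$ have been split.

The unsplit cubes of the tree are the **leaves**. A leaf is **critical** if it violates condition 1. Leaves of sides $h$ and $h'$ are **neighbors** if their distance is at most $10\max(h,h')$. Every leaf is its own neighbor.

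**Tiles.** For a leaf $Q$ of side $h$, let $b:=\zeta^4h$, and let $w$ be the power of two in $(\zeta^5h/2,\zeta^5h]$. The ratio $w/h$ is the same for all leaves. Choose a grid of spacing $b$ such that at most a fraction $8d\zeta$ of $X\cap3Q$ lies within $4w$ of its hyperplanes. Such a grid exists by averaging over translations. The grid cubes that meet $Q$ are the **tiles** of $Q$.

Order the leaves arbitrarily. Among the tiles containing a cell of $X$, the one from the earliest leaf **owns** the cell. For a tile $R$, let $X_R$ consist of the cells of $X$ within $2w$ of a cell owned by $R$. The cells of $X_R$ that $R$ does not own are its **ghosts**. The set $X_R$ lies in the concentric cube $R^+$ of side $b+4w$. Put

$$n_R:=\#X_R,\qquad v_R:=|R^+|.$$

The tile is **empty** if $n_R=0$, **heavy** if $n_R\ge\zeta^{-2d}a\,v_R$, and **light** otherwise.

**Children.** Each light tile becomes a child job with cells $X_R$ and cube $R^+$. The $j$ heavy tiles of a leaf, if there are any, together form one **heavy child**. For this, their cubes $R^+$ are translated by integer vectors into a cube of side $4j^{1/d}(b+4w)$, at mutual distances greater than $1$. An array of $\lceil j^{1/d}\rceil^d$ slots of side $2(b+4w)$ has room for them.

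On each $X_R$, the child runs the restriction of the parent's rule. Every child receives the reserve

$$\beta':=\beta+\zeta^{1/2}a\le2a. \tag{2}$$

By (1), this determines the volume of its host. Lemma 5 places the hosts disjointly in $H$.

**Execution.** A **refresh** of a leaf overwrites the ghost records of its tiles with the records held by their owners. Lemma 6 performs it in $C_1h/u$ ticks. The **pace** of a terminal job is $\kappa_0$. The pace of any other job is

$$\kappa(J):=(1+C_2\zeta)\max_{J'\text{ child of }J}\kappa(J'), \tag{3}$$

with $C_2$ from Lemma 7. A nonterminal job at rest advances by $t$ steps as follows.

> **Run$(J,t)$**
>
> 1. Copy the records to the children and delete the originals. Then start a clock.
> 2. For all leaves in parallel, and for $j=0,1,\dots$ while $jw<t$, open a **window** at tick $\lceil\kappa(J)\,jw\rceil$:
>    - If $j$ is even, refresh the leaf.
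>    - $\lceil2C_1h/u\rceil$ ticks after the opening, start Run$(J',\min(w,t-jw))$ for all children $J'$ from this leaf.
> 3. Collect the owned records, delete the ghosts, and return to rest.

**The complete scheme.** Let $\Omega\subset\mathbb Z^d$ have $N$ cells, and put $L:=\lceil N^{1/d}\rceil$. Partition space into cubes $B$ of side $L$. For each $B$ that meets $\Omega$, form a job with cells $\Omega\cap3B$, cube $3B$, and reserve $0$. The hosts have sides at most $3L$ and total volume at most $3^{d+1}N$. By (P), they fit into a virtual mesh of side $12L$.

A **phase** distributes the current records to these jobs, runs each for $L$ steps, and keeps the records of $\Omega\cap B$ from each. Phases are repeated until the stopping condition holds. The schedule of a phase does not depend on the values of the records.

### 3.1 Lemmata

The proofs are given in Appendix A. Except for Lemmata 4 and 7, the statements concern one nonterminal job and a leaf $Q$ of side $h$.

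**Lemma 1.** The leaves form a finite partition of $U$ with the following properties.

(a) $h\ge u$. In particular, $w$ is a positive integer.

(b) The sides of neighbors differ by a factor of at most $2$, and each leaf has at most $C$ neighbors.

(c) $Q$ is regular. If $Q\ne U$, its dyadic subcubes of side $2h/K$ are regular too.

(d) The critical leaves have total volume at least $c|U|$.

**Lemma 2.** Let $o_Q$ be the number of cells owned by tiles of $Q$. With sums over the tiles of $Q$,

$$\sum v_R\le(1+C\zeta)|Q|,\qquad \sum n_R\le o_Q+C\zeta a|Q|,\qquad \big|o_Q-\delta|Q|\big|\le C\theta a|Q|.$$

Every child from $Q$ has $s'\le C\zeta^2h$, and every light child has $\rho'\le C\zeta^2h/u$. Over all leaves, a cell belongs to at most $C$ of the sets $X_R$.

In particular $s'\le s/2$, so the recursion is finite. The next lemma is the central estimate. It shows that the concavity of $\Phi$ pays for both the ghosts and the increased reserve.

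**Lemma 3.** There are numbers $M_Q$ with

$$\sum_QM_Q\le|H|,\qquad \big|M_Q-a|Q|\big|\le C\theta a|Q|,$$

such that the hosts of the children from $Q$ have total volume at most $M_Q-\frac12\zeta^{1/2}a|Q|$. The host of the heavy child has volume at most $(1-\varepsilon/4)a|Q|$.

**Lemma 4.** Let $0<\tau<1/2$ and $\eta\log^2(1/\tau)\le c$, with $c$ sufficiently small. Let $\psi:[0,1]^d\to[-\eta,\eta]$ be measurable with $\int\psi\le0$. Then there is a map $V:\mathbb R^d\to\mathbb R^d$ with Lipschitz constant at most $C\eta\log(1/\tau)\le1/2$ such that the homeomorphism $\mathrm{id}+V$ maps $[0,1]^d$ onto itself and

$$\det(I+\nabla V)\ge1+\psi-\tau\quad\text{almost everywhere on }[0,1]^d.$$

**Lemma 5.** There is a homeomorphism $\varphi$ of $\mathbb R^d$ with $\varphi(\overline U)=\overline H$ and

$$0.9\,|x-y|/u\le|\varphi(x)-\varphi(y)|\le1.1\,|x-y|/u,$$

such that, for every leaf $Q$, the hosts of its children can be placed disjointly in the interior of $\varphi(Q)$.

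**Lemma 6.** Let $z$ be the center of $Q$, and let $Z_Q:=\{y\in H:|y-\varphi(z)|\le4h/u\}$. The box $Z_Q$ contains the hosts from $Q$ and all hosts read by a refresh of $Q$. If $Z_Q$ meets $Z_{Q'}$, then $Q$ and $Q'$ are neighbors. While the children whose hosts meet $Z_Q$ are at rest, $Q$ can be refreshed inside $Z_Q$ in $C_1h/u$ ticks, even if other leaves refresh simultaneously.

**Lemma 7.** For a suitable constant $C_2$, the following holds for every job. In Run$(J,t)$, the children finish within their windows, and a refresh meets only children at rest. Each processor stores $O(1)$ records, regardless of the recursion depth. The run takes at most $\kappa(J)(t+2\sqrt{\rho s})$ ticks.

### 3.2 Proof of Correctness and Equivalence with the Sequential Algorithm

**Theorem 1.** Let a particle method satisfy (A1)–(A5), keep its particles in a fixed finite set $\Omega$ of cells, and stop after $T$ steps. Then the scheme terminates. It returns the same global variable and, up to order, the same particles as the sequential algorithm.

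*Proof.* We show that Run$(J,t)$ performs $t$ steps of any local rule on $X$. This is clear for terminal jobs. Assume it for the children of $J$.

We claim that the owned records are correct at the end of every window. We use induction on the step number at which the window ends. Consider a window of a leaf $Q$ and the latest refresh of $Q$, which took place at a step $t_0$ divisible by $2w$.

Each ghost of $Q$ is owned by a tile of a neighbor, by Lemma 6. That neighbor has window length $w'\in\{w/2,w,2w\}$, which divides $t_0$. By Lemma 7, its children were at rest after exactly $t_0$ steps. Its owned records were correct, either initially or by induction, and so were those of $Q$. The refresh therefore made all records of every $X_R$ from $Q$ correct. At most $2w$ steps have been made since, so (L) proves the claim.

Every cell has exactly one owner, so Run collects the correct records. Finally, $3B$ contains all cells within distance $L$ of $B$. By (L), each phase performs $L$ steps of the rule on $\Omega$. By Section 2.2, this rule is the sequential method, frozen once it stops. ∎

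## 4 Bounds on Time Complexity and Parallel Scalability

**Theorem 2.** Make the assumptions of Theorem 1, and let $N=\#\Omega$. Consider a $d$-dimensional mesh of $P\le N$ processors, each initially holding $O(m)$ records in a known arrangement, where $m:=N/P$. There is a schedule that computes the result in $O(T+N^{1/d})$ rounds. In each round, a processor

- performs $O(m)$ operations,
- sends each mesh neighbor one message of $O(m^{1-1/d})$ records, and
- stores $O(m)$ records.

The constants are independent of $\Omega$, $P$, and $T$. The same bounds hold for $T$ steps of any local rule on $\Omega$ that takes constant time to evaluate.

*Proof.* We first bound the pace. Consider a chain of jobs, each a child of the previous one. By (2), the reserve never decreases along it.

Fix $i\ge0$, and consider the nonterminal jobs of the chain with $2^i\le u<2^{i+1}$. They need not be consecutive. Each has reserve $\beta\le a\le2^{-id}$, and each increases the reserve by

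$$\zeta^{1/2}a=u^{-d-1/20}>2^{-(i+1)(d+1/20)}.$$

There are therefore at most $1+2^{d+1}2^{i/20}$ of them. Each has $\zeta\le2^{-i/10}$. Summing over the whole chain gives

$$\sum\zeta\le\sum_{i\ge0}\big(1+2^{d+1}2^{i/20}\big)2^{-i/10}\le C.$$

By (3), every job has pace at most $\kappa_0e^{CC_2}$, which is a constant.

The jobs of a phase have $\rho,s\le3L$. By Lemma 7 and (R), a phase takes $O(L)$ ticks, including a broadcast of the stopping condition. There are at most $T/L+1$ phases, for a total of $O(T+L)$ ticks.

Divide the virtual mesh into blocks of side $\lceil12L/P^{1/d}\rceil=O(m^{1/d})$, and give one block to each physical processor. A block has $O(m)$ virtual processors, and $O(m^{1-1/d})$ virtual links cross each of its faces. Each tick thus becomes one round with the stated costs. ∎

For $T\ge N^{1/d}$, the time per step is $O(N/P)$. Relative to updating the $N$ cells sequentially, the speed-up is $\Theta(P)$ over the whole range $1\le P\le N$. This is optimal strong scaling. If $N/P$ is held fixed, the time per step stays bounded as the machine and the domain grow, which is optimal weak scaling. The message size is that of the usual block decomposition of a full cube. Allowing only one communication partner at a time, as in [1], costs a factor of at most $2d$.

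Theorem 2 needs the domain in advance. When the occupied region is determined by the simulation itself, the simpler recursion of [7] can be adapted as follows.

**Theorem 3.** Let a particle method satisfy (A1)–(A5), and let its evolve function return at most one particle. Let it start from $N$ particles anywhere in $\mathbb R^d$ and run for $T\ge N^{1/d}$ steps. Consider a mesh of fixed dimension $D\ge d$ with $P\le N$ processors, each initially holding $O(m)$ particles, where $m=N/P$. A deterministic algorithm without preprocessing computes the sequential result with $O(m)$ storage per processor. Its amortized time per step, including load balancing and migration, is

$$O(m)\quad\text{if }D>d,\qquad O\big(m+m^{1-1/d}\log^2P\big)\quad\text{if }D=d.$$

*Proof.* After each step, delete particles that violate (A4), and empty any cell with more than $n_{\max}$ particles. This leaves the true run unchanged and gives a local rule that can be run on subsets of the particles. Each processor keeps its own copy of $g$.

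At the cost of a constant factor, assume $P=2^{Dk^*}$. For $1\le k\le k^*$, put

$$\alpha_k:=2^{-k/(2d)}\ \text{ if }D>d,\qquad \alpha_k:=\max(2^{-k/2},1/k^*)\ \text{ if }D=d.$$

Then $\sum\alpha_k\le C$. Let $b_k:=\lceil(m2^{Dk})^{1/d}\rceil$, and let $w_k\ge1$ be the largest power of two not exceeding $\alpha_k(m2^{Dk})^{1/d}$. Each $w_k$ divides the next, and all are at most $T$.

Suppose a submesh of side $2^k$ holds at most $n_k$ particles, where $n_k\ge m2^{Dk}$ and $n_{k^*}=N$. Every $w_k$ steps, it does the following.

1. It tiles $\mathbb Z^d$ by cubes of side $b_k$ so that at most $C\alpha_kn_k$ particles lie within $w_k$ of another tile. To do so, it compares the first $\lfloor b_k/(2w_k+1)\rfloor$ diagonal shifts by multiples of $2w_k+1$. Each particle is counted for at most $d$ of them. If $b_k<2w_k+1$, any tiling suffices.
2. It orders all cells by tile, and lexicographically within tiles. It cuts this order into $2^D$ intervals with at most $2^{-D}n_k+n_{\max}$ particles each. The cuts are stored at its central processor.
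3. It marks the particles counted in item 1. In each tile containing a cut, it also marks those whose first cell coordinate is within $w_k$ of that of the cut. These number $O(w_kb_k^{d-1})=O(\alpha_kn_k)$.
4. It gives each of its $2^D$ half-size submeshes the particles of one interval and all marked particles. These submeshes recursively advance $w_k$ steps. Each then keeps only the particles in the cells of its interval.

Every particle within $w_k$ of an interval either belongs to it or is marked. By (L), the result is correct. We may take $n_{k-1}=2^{-D}(1+C\alpha_k)n_k$, so $n_k=O(m2^{Dk})$ for all $k$.

A single processor keeps its occupied cells in lexicographic order. It makes a step in time $O(m)$ by merging $O(1)$ shifted lists. The redistribution at level $k$ requires $O(1)$ sorts and prefix sums. Mesh sorting [16], with comparisons replaced by merges of blocks, does this in time $O(m2^k+m\log 2m)$. The amortized time per step is therefore

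$$O\Big(m+\sum_k\frac{m2^k+m\log2m}{w_k}\Big).$$

Since $w_k\ge\frac12m^{1/d}2^{k/2}$, the logarithmic terms contribute $O(m)$. If $D>d$, then $m2^k/w_k\le2m^{1-1/d}2^{-k/(2d)}$, which is summable. If $D=d$, each of the $k^*$ terms $m2^k/w_k$ is at most $2m^{1-1/d}k^*$. ∎

## 5 Conclusions and Discussion

We have shown that linear scaling of the particle methods of [1] requires neither a box-shaped domain nor a fully connected network. With bounded cell occupancy and a schedule prepared in advance, a long run in any fixed domain of $N$ cells costs at most a constant factor more than in a cube of $N$ cells. Only locality of the rule is used. The result therefore also covers explicit stencil codes, lattice Boltzmann methods, and cellular automata on arbitrary finite subsets of the lattice.

The result has several limitations. The constants obtained from the proof are far too large for direct use. Lemma 4 is an existence statement, and we do not bound the time needed to find the schedule or the size of its tables. Global operations remain excluded. The additive term $N^{1/d}$, however, cannot be avoided for arbitrary input arrangements when $P=\Theta(N)$, because adjacent cells may start at opposite corners of the machine.

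Theorem 2 counts every cell of the domain, whether or not it is occupied at a given moment. Theorem 3 counts only particles, but on a $d$-dimensional mesh it guarantees linear speed-up only for $N/P=\Omega(\log^{2d}P)$. We do not know whether this restriction is necessary. Settling that question, and finding the schedules of Theorem 2 efficiently, are natural next steps.

## Appendix A: Proofs of Lemmata

### Proof of Lemma 1

(a) The root has side $s=u\rho\ge u$. A split cube of side $h$ contains a cube of side $h/K$ that holds a cell and has density at most $2a$. Hence $(h/K)^d\ge u^d/2$, and so $h\ge Ku/2\ge2u$. This also shows that the tree is finite.

(b) Let $Q,Q'$ be leaves with $h'\ge4h$. The ancestor of $Q$ of side $h'/2$ was split, and $Q'$ was not. By condition 2, their distance exceeds $10h'$. Thus $Q$ and $Q'$ are not neighbors. The number of neighbors is then bounded by comparing volumes.

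(c) The root is regular. Any other leaf has a parent that satisfies condition 1. A cube partitioned into regular cubes is regular.

(d) Let $Q$ be a noncritical leaf. There is an unsplit dyadic cube $Q'$ of side $2h$ within $20h$ of it. Neither cube is the root. The parent of $Q'$ lies within $20h$ of the parent of $Q$, so condition 2 for the latter shows that it was split. Hence $Q'$ is a leaf.

Repeating this argument leads to a critical leaf $Q_0$, of side $h_0$ say. All points of $Q$ lie within $21(h_0/2+h_0/4+\cdots)\le21h_0$ of $Q_0$. The critical leaves, enlarged by the factor $43$ and closed, therefore cover $U$. ∎

### Proof of Lemma 2

The tiles of $Q$ are disjoint and lie within $b$ of $Q$. Also $v_R\le(1+4\zeta)^d|R|$. This gives the bound on $\sum v_R$.

Since $4w\le b$, a cell lies in at most $2^d$ of the cubes $R^+$ from one leaf. That leaf must be a neighbor of the leaf containing the cell. Hence a cell belongs to at most $C$ sets $X_R$.

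Let $y$ be a ghost of a tile $R$ of $Q$, and let $x$ be owned by $R$ with $|x-y|\le2w$. There are two cases.

- If $y\notin R$, then $y\in3Q$ lies within $2w$ of a hyperplane of the grid of $Q$.
- If $y\in R$, then $y$ is owned by a tile $R'$ of an earlier leaf $Q'$, which is a neighbor of $Q$. We have $x\notin R'$, since otherwise $R$ would not own $x$. So $y\in3Q'$ lies within $2w\le4w'$ of a hyperplane of the grid of $Q'$.

The cube $3Q'$ meets only neighbors of $Q'$, all of which are regular. It therefore holds at most $Ca|Q'|$ cells. By the choice of the grids, the tiles of $Q$ have at most $C\zeta a|Q|$ ghosts, counted with multiplicity. This bounds $\sum n_R$.

If $Q=U$, then $o_Q=\delta|Q|$. Otherwise, $o_Q$ and $\#(X\cap Q)$ differ only through cells within $2b$ of $\partial Q$. By Lemma 1(b, c), these cells are covered by disjoint regular cubes within $2b+4h/K\le6\theta h$ of $\partial Q$. They number at most $C\theta a|Q|$. Regularity of $Q$ now gives the bound on $o_Q$.

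A light child has $s'\le2\zeta^4h$ and $(\rho')^d\le v_R(3\zeta^{-2d}+2)a$, so $\rho'\le C\zeta^2h/u$. For the heavy child, with sums over the heavy tiles,

$$(s')^d=4^d\sum v_R\le4^d\zeta^{2d}a^{-1}\sum n_R\le C\zeta^{2d}h^d.\qquad∎$$

### Proof of Lemma 3

*The tangent to $\Phi$.* Put

$$p:=\Phi'(\delta)\in[3-2\varepsilon,3],\qquad q:=a-p\delta=\beta+\gamma\delta^{1+\gamma}.$$

Either $\beta\ge a/2$ or $\delta\ge a/6$. Hence $c\varepsilon a\le q\le a$. The function

$$\Gamma(x):=px+q-\beta-\Phi(x)$$

is convex on $[0,\infty)$, with $\Gamma(\delta)=\Gamma'(\delta)=0$ and $\Gamma''\ge\gamma\varepsilon/(2a)$ on $(0,2a]$. Consequently $\Gamma\ge0$ and

$$\Gamma(x)\ge c\varepsilon\theta\big(|x-\delta|-\theta a/4\big)\qquad(x\ge0).$$

Define the **saving** of a tile by

$$\sigma_R:=\begin{cases}q\,v_R&\text{if }R\text{ is empty},\\ v_R\,\Gamma(n_R/v_R)&\text{if }R\text{ is light},\\ \varepsilon\,n_R&\text{if }R\text{ is heavy}.\end{cases}$$

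We have $q\ge\Gamma(0)$, and heavy tiles have $n_R\ge\delta v_R$. In all three cases, therefore, $\sigma_R\ge0$ and

$$\sigma_R\ge c\varepsilon\theta\big(|n_R-\delta v_R|-\theta a\,v_R/4\big). \tag{4}$$

*Host volumes.* By (1) and (2), the host of a light tile has volume exactly

$$pn_R+qv_R-\sigma_R+\zeta^{1/2}a\,v_R. \tag{5}$$

For an empty tile, (5) is nonnegative.

Let the heavy child have $n$ cells and a cube of volume $v$. Then $v\le4^d\zeta^{2d}n/a$. For large $u_0$, this gives $(n/v)^\gamma\ge4\varepsilon$ and $\beta'v\le\varepsilon n$. Its host has volume

$$n\big(3-(n/v)^\gamma\big)+\beta'v\le(p-\varepsilon)n,$$

which is at most the sum of (5) over the heavy tiles. By Lemma 2, $pn\le(1+C\theta)a|Q|$. Thus

$$(p-\varepsilon)n\le(1-\varepsilon/3)(1+C\theta)a|Q|\le(1-\varepsilon/4)a|Q|.$$

Now set

$$S_Q:=\min\Big(\sum_{R\text{ of }Q}\sigma_R,\ \theta a|Q|\Big),\qquad M_Q:=p\,o_Q+q|Q|-S_Q+2\zeta^{1/2}a|Q|.$$

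Lemma 2 gives $|M_Q-a|Q||\le C\theta a|Q|$. It also bounds the sum of (5) over the tiles of $Q$ by

$$p\,o_Q+q|Q|-S_Q+(\zeta^{1/2}+C\zeta)a|Q|\le M_Q-\tfrac12\zeta^{1/2}a|Q|.$$

Since $p\,\#X+q|U|=|H|$, we have

$$\sum_QM_Q=|H|-\sum_QS_Q+2\varepsilon^{2d+6}a|U|. \tag{6}$$

*Total saving.* Let $Q$ be critical, with an irregular subcube $Q^*$ of side $h/K$. Then $|Q^*|\ge(\theta/2)^d|Q|$, so $\zeta|Q|$ is an arbitrarily small multiple of $\theta|Q^*|$ for large $u_0$. We choose a family $\mathcal R$ of tiles in each of three cases.

- *The density of $Q^*$ exceeds $\delta+\theta a$.* Take all tiles, from any leaf, that meet $Q^*$. They own all cells of $X\cap Q^*$. Those from other leaves come from neighbors of $Q$ and lie within $2b$ of $\partial Q$. Hence $\sum_{\mathcal R}v_R\le|Q^*|+C\zeta|Q|$, and
$$\sum_{\mathcal R}(n_R-\delta v_R)\ge\theta a|Q^*|-C\zeta a|Q|.$$

- *The density of $Q^*$ is below $\delta-\theta a$.* Take the tiles of $Q$ with $R^+\subset Q^*$. Then $\sum_{\mathcal R}v_R$ differs from $|Q^*|$ by at most $C\zeta|Q|$. The bound on ghosts in Lemma 2 gives $\sum_{\mathcal R}n_R\le\#(X\cap Q^*)+C\zeta a|Q|$. Hence
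$$\sum_{\mathcal R}(\delta v_R-n_R)\ge\theta a|Q^*|-C\zeta a|Q|.$$

- *$X\cap Q^*$ is empty.* Take the same tiles as in the second case. They are all empty, so $\sum_{\mathcal R}\sigma_R\ge q|Q^*|/2\ge c\varepsilon a|Q^*|$.

Using (4) in the first two cases, we always obtain

$$\sum_{\mathcal R}\sigma_R\ge c\varepsilon\theta^2a|Q^*|\ge c\varepsilon^{2d+5}a|Q|.$$

These tiles come from at most $C$ neighbors of $Q$. The cap $\theta a|Q'|$ in the definition of $S_{Q'}$ exceeds the last lower bound. Thus some neighbor $Q'$ has $S_{Q'}\ge c\varepsilon^{2d+5}a|Q|$.

Each $Q'$ serves at most $C$ critical leaves. By Lemma 1(d), $\sum_QS_Q\ge c\varepsilon^{2d+5}a|U|$. For small $\varepsilon$, (6) yields $\sum_QM_Q\le|H|$. ∎

### Proof of Lemma 4

We work on the torus $\mathbb R^d/(2\mathbb Z)^d$ with measure normalized to $1$.

*The linear problem.* We claim that for $|\chi|\le1$ with $\int\chi\le0$ there is a Lipschitz vector field $W$ with

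$$\|\nabla W\|_\infty\le A:=C_3\log(2/\tau),\qquad \operatorname{div}W\ge\chi-\tau. \tag{7}$$

Let $\mathcal K\subset L^\infty$ consist of the functions that are bounded above by $\operatorname{div}W$ for some $W$ with $\|\nabla W\|_\infty\le A$. This set is convex. It is weak-* closed, being the sum of a weak-* compact set and the cone of nonpositive functions.

Suppose $\chi-\tau\notin\mathcal K$. Then some $f\in L^1$ strictly separates it from $\mathcal K$. Because of the cone, $f\ge0$, and we normalize $\int f=1$. Separation means that

$$A\nu<\int f\chi-\tau,\qquad \nu:=\sup_{\|\nabla W\|_\infty\le1}\int f\operatorname{div}W. \tag{8}$$

By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $\mu$ of total variation at most $\nu$ with $\int f\operatorname{div}W=\int\nabla W:d\mu$ for all smooth $W$. Testing with gradients gives

$$f-1=\sum_{i,j}\partial_i\partial_j\Delta^{-1}\mu_{ij}$$

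in the sense of distributions, where $\Delta^{-1}$ annihilates constants.

The operators $\partial_i\partial_j\Delta^{-1}$ on the torus are bounded from $L^1$ to weak $L^1$, by the Calderón–Zygmund theorem [17]. We apply this to mollifications of $\mu$ and pass to the limit. Thus the set $\{|f-1|>\lambda\}$ has measure at most $C_4\nu/\lambda$. Since $f\ge0$ and $\int f=1$,

$$\int f\chi\le\|f-1\|_1=2\int_0^1\big|\{f<1-\lambda\}\big|\,d\lambda\le\tau+2C_4\nu\log(2/\tau).$$

In the last step, we split the integral at $\lambda=\tau/2$. With $C_3=2C_4$, this contradicts (8), and (7) follows.

Suppose that $\chi$ is even in each coordinate. Averaging $\Sigma W(\Sigma x)$ over all diagonal sign matrices $\Sigma$ preserves (7). We may therefore assume $W(\Sigma x)=\Sigma W(x)$.

*The nonlinear problem.* Extend $\psi$ evenly to the torus. For matrices $G$, let

$$E(G):=\det(I+G)-1-\operatorname{tr}G.$$

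For $|G|,|G'|\le1$, we have $|E(G)-E(G')|\le C(|G|+|G'|)|G-G'|$. For a periodic Lipschitz field $W$, the function $E(\nabla W)$ has mean zero, as do all minors of $\nabla W$. It is even if $W$ has the above symmetry.

Put $V_{-1}:=0$ and $\psi_0:=\psi$. Given an even $\psi_i$ with $|\psi_i|\le2^{-i}\eta$ and $\int\psi_i\le0$, use (7) to find a symmetric $W_i$ with

$$\|\nabla W_i\|_\infty\le2^{-i}A\eta,\qquad\operatorname{div}W_i\ge\psi_i-2^{-i}\eta\tau,\qquad W_i(0)=0.$$

Set $V_i:=V_{i-1}+W_i$ and $\psi_{i+1}:=E(\nabla V_{i-1})-E(\nabla V_i)$. Then $\psi_{i+1}$ is even, has mean zero, and satisfies

$$|\psi_{i+1}|\le C2^{-i}A^2\eta^2\le2^{-i-1}\eta.$$

The construction therefore continues. Its limit $V$ satisfies $\|\nabla V\|_\infty\le2A\eta$. Summing the inequalities gives

$$\operatorname{div}V\ge\psi-E(\nabla V)-2\eta\tau.$$

Since $2\eta\le1$, this implies the determinant bound.

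The field $V$ is a contraction, so $\mathrm{id}+V$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. By symmetry and periodicity, the $j$-th component of $V$ vanishes where $x_j\in\mathbb Z$. Its absolute value is thus at most $\frac12\operatorname{dist}(x_j,\mathbb Z)$. Hence $x+V(x)\in[0,1]^d$ if and only if $x\in[0,1]^d$. ∎

### Proof of Lemma 5

Identify $U$ with the unit cube, and put $\psi:=M_Q/(a|Q|)-1$ on each leaf $Q$. By Lemma 3, we can apply Lemma 4 with $\eta=C\theta$ and $\tau=\zeta$. Rescaling the image to $H$ gives a map $\varphi$ that multiplies distances by factors between $(1-\xi)/u$ and $(1+\xi)/u$, where $\xi\le C\varepsilon^2\log(1/\varepsilon)\le0.1$. By the change of variables formula,

$$|\varphi(Q)|\ge M_Q-\zeta a|Q|.$$

The interior of $\varphi(Q)$ contains the open cube of side $(1-\xi)h/u$ around the image of the center of $Q$. The heavy host has side at most $(1-\varepsilon/4)^{1/d}h/u<(1-\xi)h/u$, so we place it there.

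For the light hosts, use a grid of **bins** of side $y:=\zeta h/u$. The set $\partial Q$ is covered by $C\zeta^{1-d}$ cubes of side $\zeta h$, so $\varphi(\partial Q)$ meets at most $C\zeta^{1-d}$ bins. The same bound holds for the boundary of the heavy host. Discarding these bins loses volume at most $C\zeta a|Q|$.

Let $F\le2a|Q|$ be the total volume of the light hosts. By Lemma 3, the remaining bins inside $\varphi(Q)$ and outside the heavy host have total volume at least

$$F+\big(\tfrac12\zeta^{1/2}-C\zeta\big)a|Q|.$$

By Lemma 2, the light hosts have sides at most $x:=C\zeta y$. Collect them greedily into groups of volume at most $(y-x)^d$. Each group fits into one bin by (P). Every group but the last has volume at least $(y-x)^d-x^d\ge(1-C\zeta)y^d$. The bins needed therefore have total volume at most $F+C\zeta a|Q|$, and that many are available. ∎

### Proof of Lemma 6

Suppose a tile of $Q'$ owns a ghost of $Q$. The distance between the two leaves is at most $b+2w+b'\le3\zeta^4\max(h,h')$. They are therefore neighbors, $h'\le2h$, and $Q'$ lies within $3h$ of $z$. By Lemma 5, the hosts from $Q'$ and from $Q$ lie in $Z_Q$.

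If $Z_Q$ meets $Z_{Q'}$, the centers of the leaves are at distance at most $4(h+h')/0.9<10\max(h,h')$. So the leaves are neighbors.

By Lemma 1(b), the leaves can be colored with $C$ colors so that distinct neighbors receive different colors. Let the colors take turns, one tick each. Boxes of the same color are disjoint. By Lemma 2, each processor sends and receives $O(1)$ records in a refresh. Since $h/u\ge1$, (R) completes the refresh in $C_1h/u$ ticks. ∎

### Proof of Lemma 7

The statement holds for terminal jobs. Assume it for the children of $J$, and let $\kappa'\ge1$ be their largest pace.

A child from a leaf of side $h$ has $s'\le C\zeta^2h$ and $\rho'\le h/u$, by Lemmata 2 and 3. Since $u=\zeta^{-10}$ and $w>\zeta^5h/2$,

$$\sqrt{\rho's'}\le C\zeta^6h\le C\zeta w,\qquad 1\le h/u\le2\zeta^5w.$$

The work of one window takes at most

$$\lceil2C_1h/u\rceil+\kappa'\big(w+2\sqrt{\rho's'}\big)\le(1+C_2\zeta)\kappa'w-1$$

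ticks, for a suitable $C_2$. By (3), it is finished when the next window of that leaf opens.

Suppose a refresh of $Q'$ uses a processor in a host from $Q$. By Lemma 6, the leaves are neighbors. The refresh occurs at a step divisible by $2w'$, and hence by $w$. It therefore starts exactly when a window of $Q$ opens. It lasts at most $C_1h'/u\le2C_1h/u$ ticks, during which the children from $Q$ are at rest.

A parent keeps no records of its own while its children run, and it routes only through children at rest. At any moment, a processor thus takes part in routing on at most one level of the recursion. On that level, it lies in at most $C$ routing boxes. Its storage is $O(1)$.

Finally, all windows end by tick $\kappa(J)(t+\max w)+1$, and $\max w\le\zeta^5s=\sqrt{\rho s}$. By (R) and Lemma 2, copying and collecting take $C\rho$ ticks. For large $u_0$, we have $C\rho+1\le\rho\sqrt u=\sqrt{\rho s}$. The total is at most $\kappa(J)(t+2\sqrt{\rho s})$. ∎
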